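# The Degree Cost of Removing $k$-Induction from Lower Bounds on Reachability Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much polynomial degree $k$-induction saves in certifying a lower bound on an infinite-horizon reachability probability. We consider stochastic discrete-time systems with polynomial dynamics of degree $D$ on a compact invariant set, and the $k$-inductive condition of Xue [14], which places no constraint on single steps. Suppose it has a solution of degree $d$ whose barrier function takes values in $[1-M,1]$. For $D\ge2$ we construct a one-step certificate of degree $O(dD^{k-1}\sqrt M\log k)$ that loses an arbitrarily small fixed amount of probability. For affine dynamics, degree $O(d\sqrt{rM}\log k)$ retains a fraction $r/k$ of this slightly reduced bound. For $M\ge768$ and $d\ge\min(D,2)$, examples of dimension $O(k)$ show that the first order is optimal and that the second is optimal up to the factor $\log k$. In particular, the saving from $2$-induction is unbounded already for affine systems in dimension three.

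## 1 Introduction

Barrier certificates reduce the verification of a stochastic system to the search for a function that satisfies a few inequalities [11]. The search is usually restricted to polynomials of a fixed degree, so the strength of a condition depends on the degree that it requires.

One way of lowering the degree is $k$-induction, which imposes the martingale inequality on $k$ steps of the system. The conditions of Anand et al. [3] combine this inequality with a bound on the drift in one step. Xue [14, Proposition 13] showed that, for lower bounds on the reachability probability, the one-step bound can be dropped. That paper compares the resulting condition with the earlier $k$-inductive one. It does not ask how much the condition gains over its own case $k=1$.

For the earlier conditions this question has a short answer. If the dynamics have degree $D$, summing $k$ iterates turns a certificate of degree $d$ into a one-step certificate of degree at most $dD^{k-1}$. For affine systems they therefore save nothing. The argument fails for Xue's condition, because the expected value of the certificate may be very negative at intermediate steps.

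We show that this failure reflects a real gain, and we measure it. Let the state set be compact and invariant, and let the barrier function take values in $[1-M,1]$. For $M\ge768$ and $d\ge\min(D,2)$, the following hold in the worst case over all dimensions, with constants that depend only on the probabilities involved.

1. For $D\ge2$, the degree needed by a one-step certificate is $\Theta(dD^{k-1}\sqrt M\log k)$. The order is the same whether one asks for almost the whole bound or for any positive bound.
2. For $D=1$, a positive bound needs degree $\Theta(d\sqrt M\log k)$. Retaining a fraction of order $r/k$ needs degree between $\Omega(d\sqrt{rM})$ and $O(d\sqrt{rM}\log k)$.

The upper estimates come from a convex polynomial substitute for the maximum of $k$ numbers. The lower estimates come from systems in which low-degree polynomials cannot distinguish reaching from non-reaching trajectories.

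### Related Work

The two-function condition studied here originates in [17]. Further $k$-inductive conditions appear in [10, 20], and [10] demonstrates degree savings on examples. Discounted one-step conditions have converse theorems [15, 18], including a polynomial one under an absolute continuity assumption [16]. Several one-step conditions are compared in [5]. To our knowledge, none of these works gives degree bounds for removing $k$-induction. Nonexistence and degree lower bounds are known for polynomial Lyapunov functions [1, 19], and nonexistence is known for polynomial certificates of almost-sure reachability [8]. These results do not compare induction depths.

Several of our tools are borrowed. Taking sums or maxima of iterates is standard for non-monotonic Lyapunov functions [2, 7]. We use the classical kernels of Jackson and Landau [6], and the construction of moment-matching measures from Chebyshev polynomials (see, e.g., [13]). The square roots are those found in the approximate degree of OR [9]. Lemma 5(b) adapts the composition argument used for the AND–OR tree by Bun and Thaler [4] and Sherstov [12]. In our upper estimate, approximation alone is not enough, since Jensen's inequality requires a convex approximant.

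Section 2 states the problem and treats the earlier conditions. Section 3 constructs one-step certificates, and Section 4 proves the lower estimates. Section 5 concludes.

## 2 Preliminaries

Vectors in $\mathbb R^k$ are indexed from $0$ to $k-1$. We write $\mathbf 1=(1,\dots,1)$ and $\sigma s=(s_1,\dots,s_{k-1},s_0)$. A function $U$ is *cyclic* if $U\circ\sigma=U$, and *nondecreasing* if it is so in each variable. The symbols $C_\eta$ and $c_\epsilon$ denote positive constants that depend only on their subscripts and may change between occurrences.

### 2.1 Problem Statement

Consider the system
$$x(j+1)=f(x(j),\theta(j)),\qquad j\in\mathbb N,$$
with i.i.d. disturbances $\theta(j)\in\Theta$, a state set $\mathcal X\subset\mathbb R^n$, and Borel sets $\mathcal X_0,\mathcal X_r\subseteq\mathcal X$ of initial and target states.

**Assumption 1.** The set $\mathcal X$ is compact and $f(\mathcal X\times\Theta)\subseteq\mathcal X$. The map $f(\cdot,\theta)$ is polynomial of degree at most $D\ge1$, with coefficients that are bounded measurable functions of $\theta$.

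We call such data an *instance of degree $D$*, and call it *affine* if $D=1$. Let $R(x)$ be the probability of ever entering $\mathcal X_r$ from $x$. Write
$$Pu(x)=\mathbb E[u(f(x,\theta))].$$
For a polynomial $u$ we have $\deg Pu\le D\deg u$.

**Definition 1** ([14, Proposition 13]). A pair of polynomials $(v,w)$ is a *$k$-certificate for $p$* if
$$\begin{cases}
v\ge p&\text{on }\mathcal X_0,\\
v\le P^kv&\text{on }\mathcal X\setminus\mathcal X_r,\\
v\le P^kw-w&\text{on }\mathcal X\setminus\mathcal X_r,\\
v\le1&\text{on }\mathcal X_r.
\end{cases}\tag{1}$$
Its *degree* is $\max(\deg v,\deg w)$. It has *height at most $M$* if $v\ge1-M$ on $\mathcal X$.

**Definition 2** ([14, Proposition 9]). A polynomial $u$ is a *discounted certificate for $p$* if $u\ge p$ on $\mathcal X_0$, $u\le1$ on $\mathcal X_r$, and $u\le\gamma Pu$ on $\mathcal X\setminus\mathcal X_r$ for some $\gamma\in(0,1)$.

Our problem is to determine the degree that a $1$-certificate may need when a $k$-certificate of degree $d$ and height $M$ exists. Adding a constant to $w$ does not affect (1), so we may assume $w\le0$ on $\mathcal X$.

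**Lemma 1.** Let $(v,w)$ be a $k$-certificate with $w\le0$ on $\mathcal X$, and let $\kappa\ge0$. Then $h=v+\kappa w$ satisfies $(1+\kappa)h\le P^kh$ on $\mathcal X\setminus\mathcal X_r$. Moreover, $v\le R$ on $\mathcal X$, and $u\le R$ on $\mathcal X$ for every discounted certificate $u$.

*Proof.* Off the target, $P^kh-h\ge\kappa v\ge\kappa h$. For $\kappa>0$, the process $(1+\kappa)^{-j}h(x(jk))$, stopped at the first $j$ with $x(jk)\in\mathcal X_r$, is therefore a bounded submartingale. Its limit is at most $1$ if it stops and is $0$ otherwise. Hence $h\le R$, and letting $\kappa\to0$ gives $v\le R$. The same argument applies to $\gamma^ju(x(j))$. ∎

In particular, a $1$-certificate yields a discounted certificate of no larger degree, with an arbitrarily small loss in $p$.

### 2.2 Conditions That Reduce by Summation

We first record the standard argument for the other $k$-inductive conditions.

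**Proposition 1.** Under Assumption 1, let $v$ have degree at most $d$, and put $u=\sum_{i<k}P^iv$, so that $\deg u\le dD^{k-1}$.

(a) Suppose $v\ge0$ and $Pv\le v+c$ on $\mathcal X$, $v\le\epsilon$ on $\mathcal X_0$, $v\ge1$ on $\mathcal X_r$, and $P^kv\le v$ off $\mathcal X_r$. Then $u\ge0$ on $\mathcal X$, $u\ge1$ on $\mathcal X_r$, $Pu\le u$ off $\mathcal X_r$, and $u\le k\epsilon+k(k-1)c/2$ on $\mathcal X_0$.

(b) If $P^kv\le v-\delta$ off $\mathcal X_r$ for some $\delta>0$, then $(1,-u/\delta)$ is a $1$-certificate for $p=1$.

*Proof.* Both parts use $Pu-u=P^kv-v$. In (a), use also $0\le P^iv\le v+ic$. ∎

Part (a) recovers the upper bounds of [3, Theorem 11] and [14, Proposition 14] with a one-step certificate. In the latter, $v\ge0$ follows from the proof given there. Part (b) covers [3, Theorem 22].

## 3 From $k$-Certificates to $1$-Certificates

Under (1), the function $\max_{i<k}P^iv$ satisfies the one-step submartingale inequality off the target, but it is not a polynomial. We replace the maximum by a polynomial that is also cyclic, convex and nondecreasing. The basic tool is the following lemma, which is proved in the Appendix.

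**Lemma 2.** Let $L>0$, let $m\ge1$ be an integer, and put $H=m^2L$. There is a polynomial $g$ of degree at most $3m$, concave and nondecreasing on $[0,H]$, such that $g(0)=0$, $g(H)>0$, and for $0<s\le H$,
$$s-8s^2/L\le g(s)\le\min(s,24L),\qquad g(s)\ge(1-256L/s)\,g(H).$$

**Lemma 3.** Let $\eta\in(0,1/2]$, $M\ge1$ and $k\ge2$. In each case below there is a cyclic polynomial $\Phi$ that is convex and nondecreasing on $[-M,1]^k$ and satisfies there
$$\Phi(0)\le0,\qquad\Phi\le1,\qquad\Phi(\xi)\ge\rho(\xi_0-7\eta)\ \text{ if }\xi_0\ge0.\tag{2}$$

(a) $\rho=1$, and $\Phi$ has degree at most $C_\eta\sqrt M\log k$ in each variable.

(b) $\rho=r/k$ for a given $r\in\{1,\dots,k\}$, and $\Phi$ has total degree at most $C_\eta\sqrt{rM}\log k$.

*Proof.* **Step 1: a disjunction.** We construct a cyclic multilinear polynomial $G$ such that, on $[0,1]^k$,
$$G(0)=0,\quad\rho(1-\eta)z_0\le G(z)\le1,\quad0\le\partial_iG\le\rho,\quad\partial_i\partial_jG\le0.\tag{3}$$
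In case (a), take $G(z)=1-\prod_i(1-z_i)$.

In case (b), apply Lemma 2 with $m=\lceil16\sqrt{r/\eta}\rceil$ and $H=r$, so that $L\le\eta/256$. Then $\bar g=g/g(r)$ satisfies $\bar g(1)\ge1-\eta$. Let the $\beta_i$ be independent Bernoulli variables with means $z_i$, read indices modulo $k$, and put
$$G(z)=\frac1k\sum_{j=0}^{k-1}\mathbb E\,\bar g(\beta_j+\dots+\beta_{j+r-1}).$$
This polynomial is cyclic and multilinear, of degree at most $3m$. The first and mixed second derivatives of a summand in its own variables are expectations of first and second differences of $\bar g$. They therefore lie in $[0,1]$ and $(-\infty,0]$, respectively. Each variable occurs in exactly $r$ summands, and a summand containing $z_0$ is at least $\bar g(1)z_0$. This proves (3).

**Step 2: integration over thresholds.** Put $B=400/\eta$ and $\tau=\eta/(kB)$. Let $F$ be the distribution function of the probability density on $[-B,B]$ proportional to $(1-t^2/B^2)^J$. On this interval, $F$ is a polynomial of degree $2J+1$. The normalizing integral is at least $B/\sqrt J$, so
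$$F(-\eta)=1-F(\eta)\le\sqrt J\,e^{-J\eta^2/B^2}\le\tau$$
for a suitable integer $J\le C_\eta\log k$. Define $\Gamma(\xi)=G(F(\xi_0),\dots,F(\xi_{k-1}))$ and, on $[2-B,1]^k$,
$$\Psi(\xi)=\int_\eta^{1+\eta}\Gamma(\xi-t\mathbf1)\,dt+\rho\sum_i\int_{2-B}^{\xi_i}F(t-1-\eta)\,dt-\rho\eta.$$
All arguments of $F$ lie in $[-B,B]$. Thus $\Psi$ is a cyclic nondecreasing polynomial.

By (3), the off-diagonal entries of its Hessian are nonpositive. The sum of row $i$ of the Hessian is
$$\partial_i\Gamma(\xi-\eta\mathbf1)-\partial_i\Gamma(\xi-(1+\eta)\mathbf1)+\rho F'(\xi_i-1-\eta).$$
This is nonnegative because $0\le\partial_iG\le\rho$. The Hessian is therefore diagonally dominant with nonnegative diagonal, and $\Psi$ is convex.

The second term of $\Psi$ lies in $[0,\rho k(B-1)\tau]$. The first term is at most $1$, and at $\xi=0$ it is at most $\rho k\tau$. Hence $\Psi\le1$ and $\Psi(0)\le0$. Restricting the first integral to $t\le\xi_0-\eta$ gives
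$$\Psi(\xi)\ge\rho(1-\eta)(1-\tau)(\xi_0-2\eta)^+-\rho\eta\ge\rho(\xi_0-5\eta).$$

**Step 3: compression of the range.** Apply Lemma 2 with $L=8/\eta$ and $m=\lceil\sqrt{(M+1)/L}\rceil\le2\sqrt M$. Then $g(1)\ge1-\eta$. Put
$$\psi(t)=1-g(1-t)/g(1).$$
This polynomial is convex and nondecreasing on $[-M,1]$ and maps that interval into $[2-B,1]$. Also $\psi(0)=0$, and $\psi(t)\ge t-2\eta$ on $[0,1]$.

Consequently $\Phi(\xi)=\Psi(\psi(\xi_0),\dots,\psi(\xi_{k-1}))$ is cyclic, convex and nondecreasing, and satisfies (2). Its degree in each variable is at most $(\deg F+1)\deg\psi$. Its total degree is at most $\deg G$ times that number. ∎

**Theorem 1.** Let $k\ge2$, $d\ge1$, $M\ge1$ and $\eta\in(0,1)$. Suppose an instance of degree $D$ has a $k$-certificate for $p$ of degree at most $d$ and height at most $M$.

(a) If $D\ge2$, it has a $1$-certificate for $p-\eta$ of degree at most $C_\eta\,dD^{k-1}\sqrt M\log k$.

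(b) If $D=1$, then for each $r\in\{1,\dots,k\}$ it has a $1$-certificate for $\frac rk(p-\eta)$ of degree at most $C_\eta\,d\sqrt{rM}\log k$.

*Proof.* It suffices to obtain the loss $8\eta$ for $\eta\le1/2$. Let $(v,w)$ be the certificate, with $w\le0$, and take $\Phi$ and $\rho$ from the corresponding case of Lemma 3. For $\kappa\ge0$ with $\kappa|w|\le1$ on $\mathcal X$, put
$$\gamma=(1+\kappa)^{-1/k},\qquad h_i=\gamma^iP^i(v+\kappa w),\qquad u_\kappa=\Phi(h_0,\dots,h_{k-1}).$$
By Lemma 1, each $h_i$ takes values in $[-M,1]$, and $h_0\le h_k$ off the target. There we obtain
$$\begin{aligned}
\gamma Pu_\kappa&\ge\gamma\,\Phi(Ph_0,\dots,Ph_{k-1})\\
&\ge\Phi(h_1,\dots,h_{k-1},h_k)\\
&\ge\Phi(h_1,\dots,h_{k-1},h_0)=u_\kappa.
\end{aligned}\tag{4}$$
The first line is Jensen's inequality. The second uses $\Phi(\gamma\xi)\le\gamma\Phi(\xi)$, which follows from convexity and $\Phi(0)\le0$. The third uses that $\Phi$ is nondecreasing and cyclic.

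As $\kappa\to0$, $u_\kappa$ tends to $u_0$ uniformly on $\mathcal X$. Fix $\kappa>0$ with $u_\kappa\ge u_0-\rho\eta$, and set
$$v'=u_0-\rho\eta,\qquad w'=\frac{\gamma}{1-\gamma}\,u_\kappa.$$
Off the target, (4) with $\kappa=0$ gives $v'\le Pv'$, and (4) with the fixed $\kappa$ gives $Pw'-w'\ge u_\kappa\ge v'$. By (2), $v'\le1$ on $\mathcal X$ and $v'\ge\rho(p-8\eta)$ on $\mathcal X_0$. Thus $(v',w')$ is the required certificate.

Finally, $\deg h_i\le dD^i$. The degree bound in (a) follows from $\sum_{i<k}D^i\le2D^{k-1}$, and the one in (b) from $\deg h_i\le d$. ∎

These bounds do not depend on the dimension, the shape of the sets, the disturbance law or the size of $w$. Compared with Proposition 1, they contain the additional factors $\sqrt M$, $\log k$ and $\sqrt r$.

## 4 Lower Bounds on the Degree

We first construct random vectors that usually contain a zero, although low-degree polynomials can hardly detect this. We then build systems that reach the target when a zero is present.

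### 4.1 Random Vectors with a Hidden Zero

For $\alpha\in(0,1)$ put $\Lambda(\alpha)=\operatorname{arccosh}(\alpha^{-1/2})$. Then
$$\Lambda(\alpha)\ge\max\left(\sqrt{1-\alpha},\ \tfrac12\log(1/\alpha)\right).\tag{5}$$
Let $\Delta_t$ denote the unit mass at $t$. The next lemma is proved in the Appendix.

**Lemma 4.** Let $0<a\le b/2$ and $\alpha\in(0,1)$. There are finitely supported probability measures $\mu,\mu'$ on $[a,b]$ such that $\mu$ and $\alpha\Delta_0+(1-\alpha)\mu'$ give the same integral to every polynomial of degree at most $\frac12\Lambda(\alpha)\sqrt{b/a}$.

For $H\ge2$, call a polynomial $U$ on $\mathbb R^k$ *admissible* if it is cyclic, $U\le1$ on $[0,H]^k$, and $U\le0$ on $[1,H]^k$.

**Lemma 5.** Let $\epsilon\in(0,1/2]$, $k\ge2$ and $H\ge2$. In each case below there is a finitely supported random vector $S\in[0,H]^k$ with $\mathbb ES_{k-1}\le\epsilon$ and the stated property.

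(a) $\mathbb EU(S)\le0$ for every admissible $U$ whose degree in $s_{k-1}$ is at most $c_\epsilon\sqrt H\log k$.

(b) For a given $\delta\in(0,1)$, $\mathbb EU(S)\le\delta$ for every admissible $U$ of total degree at most $c_\epsilon\sqrt{\delta kH}$.

*Proof.* We draw $T\in(\{0\}\cup[1,H])^{k-1}$ so that it has no zero entry with probability at most $\epsilon$. Let $S$ be a cyclic shift of $(T,1)$ that puts a smallest entry last. Then $\mathbb ES_{k-1}\le\epsilon$, and $U(S)=U(T,1)$ for cyclic $U$.

(a) Let $\alpha=1-\epsilon^{1/(k-1)}$, and take $\mu,\mu'$ from Lemma 4 on $[1,H]$. Draw the entries of $T$ independently from $\alpha\Delta_0+(1-\alpha)\mu'$. The probability of no zero is $\epsilon$. Since $1-\alpha\ge\epsilon$ and $\alpha\le\log(1/\epsilon)/(k-1)$, inequality (5) gives $\Lambda(\alpha)\ge c_\epsilon\log k$.

A cyclic polynomial has the same degree in every variable. If this degree is at most $\frac12\Lambda(\alpha)\sqrt H$, we may replace the law of each entry by $\mu$. This gives
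$$\mathbb EU(T,1)=\int U(t,1)\,d\mu^{\otimes(k-1)}(t)\le0.$$

(b) Put $a=2\log(1/\epsilon)/(k-1)$. If $a>1/2$, then $k$ is bounded in terms of $\epsilon$, and (a) suffices. Assume $a\le1/2$.

Lemma 4 and (5) give measures $\mu,\mu'$ on $[1,H]$ such that $\mu$ and $\nu=\frac12(\Delta_0+\mu')$ agree up to degree $N_1=\frac12\sqrt{H/2}$. They also give measures $\pi,\pi'$ on $[a,1]$ such that $\pi$ and $(1-\delta)\Delta_0+\delta\pi'$ agree up to degree $N_2=\frac12\sqrt{\delta/a}$.

Draw $\lambda$ from $\pi$, and then draw the entries of $T$ independently from $\mu_\lambda=(1-\lambda)\mu+\lambda\nu$. The probability of no zero is at most $(1-a/2)^{k-1}\le\epsilon$. Put
$$Q(\lambda)=\int U(t,1)\,d\mu_\lambda^{\otimes(k-1)}(t).$$
Each monomial of $U$ contributes a product of affine functions of $\lambda$, and a factor is constant unless its exponent exceeds $N_1$. Hence $\deg Q\le\deg U/N_1$. Admissibility gives $Q(0)\le0$ and $Q\le1$ on $[0,1]$. If $\deg U\le N_1N_2$, then
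$$\mathbb EU(S)=\int Q\,d\pi=(1-\delta)Q(0)+\delta\int Q\,d\pi'\le\delta.$$
Since $N_1N_2\ge c_\epsilon\sqrt{\delta kH}$, this proves (b). ∎

### 4.2 Hard Instances

**Theorem 2.** Let $\epsilon\in(0,1/2]$, $k\ge2$, $D\ge1$, $d\ge\min(D,2)$ and $M\ge768$. In each case below there is an instance of degree $D$, with one initial state, that has the stated property and a $k$-certificate for $1-\epsilon$ of degree at most $d$ and height at most $M$.

(a) Every $1$-certificate for a number $p>0$ has degree at least $c_\epsilon\,dD^{k-1}\sqrt M\log k$.

(b) For $D=1$ and a given $\delta\in(0,1)$, every $1$-certificate for a number $p>\delta$ has degree at least $c_\epsilon\,d\sqrt{\delta kM}$.

The state dimension is $k+1$ if $D=1$, and $4k+1$ otherwise.

*Proof.* **Step 1: parameters.** Let $d_0=\min(D,2)$. If $d\ge3d_0$, take $g$ and $H$ from Lemma 2 with $L=M/48\ge16$ and $m=\lfloor d/(3d_0)\rfloor$. Otherwise take $g(s)=s$ and $H=M$. In both cases,
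$$d_0\deg g\le d,\qquad g(1)\ge\tfrac12,\qquad g(H)\le Mg(1),\qquad\sqrt H\ge d\sqrt M/84.\tag{6}$$
Take $S$ from the corresponding case of Lemma 5, applied with $\epsilon/4$, and write $\bar s=\mathbb ES_{k-1}$.

**Step 2: the systems.** Each system has a coordinate $y\in[0,1]$ that equals $1$ at the initial state $x_0$ and equals $0$ after any step. It has a polynomial $\ell$ of degree $d_0$ with $0\le\ell\le H(1-y)$ on $\mathcal X$, and its target is
$$\mathcal X_r=\{x\in\mathcal X:\ell(x)+y<1\}.$$
For each $s\in[0,H]^k$ there is a random state $Z(s)$ at which $y=0$ and $\ell=s_0$. We arrange the following properties.

- **(H1)** $P^k\ell=\ell+\bar sy$.
- **(H2)** One step takes $x_0$ to the law of $Z(S)$, and takes the law of $Z(s)$ to that of $Z(\sigma s)$.
- **(H3)** If $\deg u\le N$, then $s\mapsto\mathbb Eu(Z(s))$ is a polynomial of total degree at most $N$, and of degree at most $N/D^{k-1}$ in $s_{k-1}$.

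For $D=1$, let $\theta$ have the law of $S$, and put
$$\mathcal X=\{(s,y):0\le y\le1,\ s\in(1-y)[0,H]^k\},\qquad f(s,y,\theta)=(\sigma s+y\theta,\,0).$$
Take $x_0=(0,1)$, $\ell=s_0$ and $Z(s)=(s,0)$. Invariance of $\mathcal X$ and (H1)–(H3) are immediate.

For $D\ge2$, we mask each entry by a random phase, as in a one-time pad. The state consists of $y\in[0,1]$ and complex numbers $a_i,b_i$, $0\le i<k$, of modulus at most $1-y$. Degrees refer to their real and imaginary parts.

For $s\in[0,H]^k$, define $\varphi_i\in[0,\pi]$ by $\cos\varphi_i=1-2s_i/H$. Let $\zeta_i(s)=\exp(\pm\sqrt{-1}\,\varphi_i)$, with independent fair signs. The disturbance consists of $\zeta=\zeta(S)$ and of uniform points $\omega_0,\dots,\omega_{k-1}$ of the unit circle, independent of each other and of $\zeta$. The next state is given by $y'=0$ and
$$\begin{aligned}
a_i'&=a_{i+1}^D+y\,\omega_i,&b_i'&=b_{i+1}+y\,\bar\omega_i^{D^i}\zeta_i&&(i<k-1),\\
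a_{k-1}'&=\omega_{k-1},&b_{k-1}'&=\bar\omega_{k-1}^{D^{k-1}}(a_0b_0+y\,\zeta_{k-1}).
\end{aligned}$$
This map has degree $D$ and preserves $\mathcal X$. Put $\ell=\frac H2(1-y-\operatorname{Re}(a_0b_0))$. Let $Z(s)$ have $y=0$, independent $a_i$ uniform on the unit circle, and $b_i=\bar a_i^{D^i}\zeta_i(s)$.

To check (H1), write $z_i=a_i^{D^i}b_i$. We always have $z_{k-1}'=z_0+y\zeta_{k-1}$, and for $y=0$ we have $z_i'=z_{i+1}$ when $i<k-1$. After $k$ steps, $a_0b_0$ has thus been replaced by $a_0b_0+y\zeta_{k-1}$, which gives (H1). Property (H2) holds because the $D$-th power of a uniform point of the circle is uniform.

For (H3), the restriction of $u$ to $y=0$, $|a_i|=|b_i|=1$ is a linear combination of terms $\prod_ia_i^{j_i}b_i^{l_i}$ with integer exponents and $\sum_i(|j_i|+|l_i|)\le N$. Such a term has mean zero at $Z(s)$ unless $j_i=D^il_i$ for all $i$. In that case its mean is
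$$\prod_i\cos(l_i\varphi_i)=\prod_i\mathsf T_{|l_i|}(1-2s_i/H),$$
where $\mathsf T_l$ is the Chebyshev polynomial of degree $l$. Since $D^{k-1}|l_{k-1}|=|j_{k-1}|\le N$, (H3) follows.

**Step 3: the $k$-certificate.** Put
$$q=\ell+\bar sy,\qquad v=1-g(q)/g(1),\qquad w=-y.$$
We have $0\le q\le H$, and $P^kq=q$ by (H1). Concavity of $g$ gives $v\le P^kv$ on all of $\mathcal X$. Off the target, $q\ge1-y$, so $g(q)\ge(1-y)g(1)$. There we get $v\le y=P^kw-w$.

By (6), $1-M\le v\le1$ and the degree is at most $d$. Since $g(\bar s)\le\bar s$, we also have $v(x_0)\ge1-2\bar s\ge1-\epsilon$.

**Step 4: one-step certificates.** Let $(u,w')$ be a $1$-certificate for $p$ of degree $N$, and put $U(s)=\mathbb Eu(Z(s))$. By Lemma 1, $u\le R$, so $U\le1$ on $[0,H]^k$.

If $s\in[1,H]^k$, then by (H2) the trajectory from $Z(s)$ almost surely never enters the target. Hence $U(s)\le0$, and the inequality $u\le Pu$ gives $U(s)\le U(\sigma s)$. As $\sigma^k$ is the identity, $U=U\circ\sigma$ on $[1,H]^k$. This polynomial identity then holds everywhere, so $U$ is admissible.

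Finally, $x_0\notin\mathcal X_r$, and therefore
$$p\le u(x_0)\le Pu(x_0)=\mathbb EU(S).$$
Lemma 5, (H3) and (6) now give both lower bounds. ∎

Theorem 2(a) matches Theorem 1(a), and it matches Theorem 1(b) for $r=1$. Theorem 2(b) matches Theorem 1(b) for every $r$, up to the factor $\log k$. Taking $k=2$, $d=D=1$ and $M$ large gives the following contrast with Proposition 1.

**Corollary 1.** For every $\epsilon\in(0,1/2]$ and every $N$, some affine instance in $\mathbb R^3$ has a $2$-certificate of degree one for $1-\epsilon$, but no $1$-certificate of degree at most $N$ for any positive number.

By Lemma 1, discounted certificates are at least as strong as $1$-certificates of the same degree, up to an arbitrarily small loss. They do not avoid the lower bounds, as the next result shows. Its proof is in the Appendix.

**Proposition 2.** Fix $\iota>0$, and read $\delta=0$ in case (a). With one additional state variable, the instances of Theorem 2 can be chosen so that the same degree lower bounds hold for every discounted certificate for $\delta+\iota$.

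## 5 Conclusion

Dropping the one-step constraint makes $k$-induction unboundedly stronger in terms of degree, even for affine systems. For nonlinear polynomial dynamics on a compact invariant set, with $d\ge2$ and $M\ge768$, the worst-case cost of returning to one step is $\Theta(dD^{k-1}\sqrt M\log k)$.

For affine dynamics, a factor $\log k$ still separates our estimates for retaining a constant fraction of the bound. Our hard instances have degenerate noise and dimension linear in $k$, so the cost under nondegenerate noise, and its dependence on $k$ in fixed dimension, remain open. We have not treated the condition for the stopped system in [14, Proposition 15].

## References

[1] A. A. Ahmadi and R. M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems*, 21, 2016.

[2] A. A. Ahmadi and P. A. Parrilo. Non-monotonic Lyapunov functions for stability of discrete time nonlinear and switched systems. In *IEEE CDC*, 2008.

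[3] M. Anand, V. Murali, A. Trivedi, and M. Zamani. k-inductive barrier certificates for stochastic systems. In *HSCC*, 2022.

[4] M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. arXiv:1302.6191, 2013.

[5] Z. Cao, P. Wang, L. Ong, Đ. Žikelić, D. Wagner, and B. Xue. Comparative analysis of barrier-like function methods for reach-avoid verification in stochastic discrete-time systems. arXiv:2512.05348, 2025.

[6] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[7] R. Geiselhart, R. H. Gielen, M. Lazar, and F. R. Wirth. An alternative converse Lyapunov theorem for discrete-time systems. *Systems & Control Letters*, 70, 2014.

[8] A. B. Kordabad, R. Majumdar, H. J. Motwani, and S. Soudjani. On certificates for almost sure reachability in stochastic systems. arXiv:2507.20194, 2025.

[9] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

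[10] M. A. Oumer, V. Murali, and M. Zamani. k-inductive and interpolation-inspired barrier certificates for stochastic dynamical systems. arXiv:2504.15412, 2025.

[11] S. Prajna, A. Jadbabaie, and G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Transactions on Automatic Control*, 52(8), 2007.

[12] A. A. Sherstov. Approximating the AND-OR tree. *Theory of Computing*, 9, 2013.

[13] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.

[14] B. Xue. Reachability verification for stochastic discrete-time dynamical systems. arXiv:2302.09843, 2023.

[15] B. Xue. Sufficient and necessary barrier-like conditions for safety and reach-avoid verification of stochastic discrete-time systems. arXiv:2408.15572, 2024.

[16] B. Xue. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973, 2026.

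[17] B. Xue, R. Li, N. Zhan, and M. Fränzle. Reach-avoid analysis for stochastic discrete-time systems. In *ACC*, 2021.

[18] B. Xue and C.-H. L. Ong. Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318, 2026.

[19] Y. Zhao, T. Zhao, and T. Gan. Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890, 2026.

[20] D. Zhi, P. Wang, S. Liu, C.-H. L. Ong, and M. Zhang. Unifying qualitative and quantitative safety verification of DNN-controlled systems. arXiv:2404.01769, 2024.

## Appendix

**Proof of Lemma 2.** For $s=H\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, put
$$\phi(s)=\frac{\sin^2(m\vartheta)}{m^2\sin^2\vartheta}=\frac{L\,(1-\mathsf T_m(1-2s/H))}{2s}.$$
This is a polynomial of degree $m-1$, and $0\le\phi(s)\le\min(1,L/s)$. For $s\le L$ we have $m\vartheta\le\pi/2$, and hence $\phi(s)\ge4/\pi^2$. Thus $I=\int_0^H\phi^3\ge L/16$.

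Let $Y$ have density $\phi^3/I$ on $[0,H]$, and put $g(s)=\mathbb E\min(s,Y)$. On $[0,H]$ we have $g''=-\phi^3/I$, with $g(0)=0$ and $g'(0)=1$. Therefore $g$ is a concave nondecreasing polynomial of degree at most $3m$, and $s-8s^2/L\le g(s)\le s$. Moreover,
$$g(H)=\mathbb EY\le\frac{16}L\left(\frac{L^2}2+\int_L^\infty\frac{L^3}{t^2}\,dt\right)=24L,$$
$$g(H)-g(s)=\mathbb E(Y-s)^+\le16L^2\int_s^\infty\frac{t-s}{t^3}\,dt=\frac{8L^2}s.$$
Since $g(H)\ge g(L/16)\ge L/32$, the last assertion follows. ∎

**Proof of Lemma 4.** Let $m=\lfloor\frac12\Lambda(\alpha)\sqrt{b/a}\rfloor$. If $m=0$, take $\mu=\mu'=\Delta_a$. Otherwise let $t_0<\dots<t_m$ be the extremal points of the Chebyshev polynomial of degree $m$ for $[a,b]$.

Lagrange interpolation gives $Q(0)=\sum_j\lambda_jQ(t_j)$ for $\deg Q\le m$. The $\lambda_j$ sum to $1$ and alternate in sign. Applying the formula to the Chebyshev polynomial yields
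$$\sum_j|\lambda_j|=\mathsf T_m\!\left(\frac{b+a}{b-a}\right)=\cosh\left(2m\operatorname{artanh}\sqrt{a/b}\right).$$
As $\operatorname{artanh}t\le2t$ for $0\le t\le1/\sqrt2$, the positive parts satisfy
$$A:=\sum_j\lambda_j^+=\cosh^2\left(m\operatorname{artanh}\sqrt{a/b}\right)\le1/\alpha.$$
Define
$$\mu=\alpha\sum_j\lambda_j^+\Delta_{t_j}+(1-\alpha A)\Delta_a,\qquad(1-\alpha)\mu'=\alpha\sum_j\lambda_j^-\Delta_{t_j}+(1-\alpha A)\Delta_a.$$
Since $\sum_j\lambda_j^-=A-1$, both $\mu$ and $\mu'$ are probability measures. The interpolation formula gives the required identity. ∎

**Proof of Proposition 2.** Let $S'$ equal $S$ with probability $1-\iota'$, and be uniform on $[0,H]^k$ otherwise. Choose $\iota'\in(0,\iota)$ so small that $\mathbb ES'_{k-1}\le\epsilon/2$. Build the system of Theorem 2 from $S'$. Steps 2 and 3 of that proof remain valid.

Add a coordinate $\chi\in[0,1]$ with initial value $1$ and dynamics $\chi'=\beta\chi$. Here $\beta$ is an independent Bernoulli variable with $\mathbb P(\beta=0)=\kappa>0$. The new target is $\mathcal X_r\times[0,1/2)$.

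Keep $v$, and take $w=-y-K\chi$ with $K=2/(1-(1-\kappa)^k)$. Then $P^kw-w=y+2\chi$, which is at least $v$ off the new target. So $(v,w)$ is a $k$-certificate for $1-\epsilon$, with the same bounds on degree and height.

Let $N$ be smaller than the lower bound in Theorem 2, and put $p=\delta+\iota$. Suppose that, along a sequence $\kappa\to0$, there are discounted certificates $u_\kappa$ for $p$ of degree at most $N$, with discount factors $\gamma_\kappa$. Put $U_\kappa(s)=\mathbb Eu_\kappa(Z(s),1)$.

By Lemma 1, $u_\kappa\le1$ on the whole state set, and $U_\kappa\le0$ on $[1,H]^k$. States with $\chi=1$ lie off the target, so
$$U_\kappa\le\gamma_\kappa\big((1-\kappa)U_\kappa\circ\sigma+\kappa\big)\ \text{ on }[0,H]^k,\qquad p\le\gamma_\kappa\big((1-\kappa)\mathbb EU_\kappa(S')+\kappa\big).$$
For $\kappa<p$, the second inequality gives $\mathbb EU_\kappa(S')>0$. The nonnegative polynomial $1-U_\kappa$ then has average at most $1/\iota'$ over $[0,H]^k$. Its degree is at most $N$, so along a subsequence $U_\kappa$ converges to a polynomial $U$, and $\gamma_\kappa\to\gamma\in[0,1]$.

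In the limit, $\mathbb EU(S')\ge p>0$ and $U\le\gamma\,U\circ\sigma$ on $[0,H]^k$. Iterating gives $U\le\gamma^kU$. As $U$ is positive somewhere, $\gamma=1$, and then $U$ is cyclic. Thus $U$ is admissible and obeys the degree bounds in (H3). Lemma 5 gives
$$\mathbb EU(S')\le(1-\iota')\delta+\iota'<p,$$
a contradiction. Every sufficiently small $\kappa$ therefore gives the required instance. ∎
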